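Claude

*Autonomous unpublished manuscript*

Article

# Which Bootstraps Can Be Iterated to Exactness? A Characterization on Finite Sample Spaces and a Counterexample for Efron's Stratified Bootstrap

**Abstract**

The double bootstrap calibrates a P value by resampling it, and this can be repeated indefinitely with the sample held fixed. We ask which resampling schemes reach an exact test in this way, on finite sample spaces and with ties broken at random. Let the resampling matrix have positive entries. Require exactness in the limit for every statistic, in every design obtained by replicating the experiment over strata and conditioning on an event. We prove that this holds if and only if the matrix is reversible and positive semidefinite, as posterior predictive resampling is. For such matrices the P values themselves converge, with no completeness assumption. The size error after $k$ iterations is at most $C/k$, an order that cannot be improved uniformly over statistics, and the power changes by at most $C$ times the size error removed. The constant depends on the matrix. We then treat Pólya-urn bootstraps with empirical base measure and concentration $\alpha$, applied within strata of size $n\ge 8$ and without conditioning. Iteration reaches exactness for every number of strata and every statistic if and only if $\alpha=n$, which is Rubin's Bayesian bootstrap. For every other $\alpha$, including Efron's $\alpha=\infty$, we construct a randomized statistic that, under a discrete null population, over-rejects by the same very small margin at every depth.

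**Keywords:** iterated bootstrap; prepivoting; Bayesian bootstrap; Pólya urn; exact tests; reversibility

**MSC:** 62F40; 62G09; 62G10; 60J10

## 1. Introduction

The bootstraps of Efron [1] and Rubin [2] agree to first order, and either can be calibrated by a further round of resampling. Beran [3,4] and Hall and Martin [5] showed that, in regular problems, each round of the classical bootstrap improves the order of the error as the sample grows. That theory keeps the number of rounds fixed. It does not say what repeated calibration achieves on the sample in hand.

Campirán García [6] recently placed the double bootstrap at the infinite-concentration end of a family of nested Pólya urns, and proposed an informative Bayesian version at finite concentration. That paper argues that the purpose of the second round is calibration, and it records the lack of a general coverage theorem. Its family suggests a sharper question. If each round calibrates, for which concentrations does repeated calibration remove the error altogether? For the classical bootstrap this is the question of Davidson [7], who proposed convergence of the iterated P values to a uniform variable as a criterion of validity, and studied it numerically in a finite model.

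We answer the question for finite sample spaces, with ties broken at random.

- **Principal result (the urn family).** For stratified samples with $n\ge8$ observations per stratum, exactly one concentration works for all statistics and all numbers of strata. It is $\alpha=n$, Rubin's bootstrap. Efron's bootstrap can fail, although an exact permutation test exists (Theorem 3).
- **General characterization.** A resampling matrix with positive entries works in all stratified and conditioned designs if and only if it is reversible and positive semidefinite (Theorem 2).
- **Quantitative result.** For reversible positive semidefinite matrices, the infinitely iterated P value exists and is exact. The error at depth $k$ is $O(1/k)$, and the total change in the test is bounded by a constant times the error it corrects (Theorem 1). This gives a coverage theorem for arbitrary functionals of a population on finitely many atoms, under informative priors with full support on each null set (Corollary 1).

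Section 2 describes the iteration one nominal level at a time. Section 3 proves convergence, and Section 4 proves the two converses. Section 5 discusses earlier work and the limits of the results.

## 2. From the Double Bootstrap to Infinite Depth

### 2.1. Motivating Example

Let $X$ and $\theta$ be integers modulo 4. Suppose that $X=\theta$ with probability $0.4$, and that $X=\theta\pm1$ with probability $0.3$ each. Consider the test that rejects with probability $0.125$ when $X$ is even and never when $X$ is odd. Its size is $0.05$ for even $\theta$ and $0.075$ for odd $\theta$.

Now calibrate it at nominal level $0.05$ by resampling from the maximum likelihood estimate $\hat\theta=X$. When $X$ is even, the bootstrap finds the size correct and changes nothing. When $X$ is odd, it finds the size too large, but the test already never rejects there. No number of rounds helps.

Here the resampling matrix has the negative eigenvalue $-0.2$. Efron's matrix on count tables has only positive eigenvalues (see [8]), so its failure will need a different explanation.

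### 2.2. The Iteration

Let $\mathcal X$ be a finite sample space. A *bootstrap* is a Markov matrix $B$ on $\mathcal X$ with $B(x,x)>0$ for all $x$. The row $B(x,\cdot)$ is the law of a resample when $x$ is observed. In applications it is a null distribution or a mixture of null distributions.

A *statistic* is a variable $p_0=p_0(x,\xi)\in[0,1]$, where $\xi$ is an independent auxiliary random element, such that $p_0(x,\xi)$ has a density for each $x$. Small values are significant. An ordinary statistic takes this form when it is replaced by its rescaled rank and ties are broken by a uniform variable. Beran's iteration is

$$
p_{k+1}(x,\xi)=H_k\bigl(x,p_k(x,\xi)\bigr),\qquad H_k(x,u)=\sum_yB(x,y)\,\phi_k(y,u),\tag{1}
$$

where $\phi_k(x,u)=\mathbb P\{p_k(x,\xi)\le u\}$. Thus $p_1$ is the bootstrap P value and $p_2$ is the double bootstrap P value. We call $k$ the *depth* and reserve *level* for the nominal level.

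On any interval where $H_k(x,\cdot)$ rises by $b$, the function $\phi_k(x,\cdot)$ rises by at most $b/B(x,x)$. Hence $\phi_{k+1}(x,\cdot)$ is Lipschitz with constant $1/B(x,x)$. Write $\rho_k(x,\cdot)$ for the density of $\phi_k(x,\cdot)$, and put

$$
\delta_k(x,u)=\phi_k(x,u)-u,\qquad e_k(x,u)=H_k(x,u)-u,\qquad \varepsilon_k(u)=\max_x|e_k(x,u)|.
$$

Then $e_k=B\delta_k$ is the size error under the rows of $B$, and

$$
p_{k+1}-p_k=e_k(x,p_k).\tag{2}
$$

A P value is *exact* if it is uniform under every row of $B$. We call $B$ *iterable* if $\varepsilon_k(v)\to0$ for every statistic and every level $v\in(0,1)$. By linear interpolation, any vector in $[0,1]^{\mathcal X}$ equals $\phi_0(\cdot,v)$ for some statistic.

### 2.3. One Nominal Level at a Time

Fix $k$ and $v\in(0,1)$, and let $u_x=\max\{u\in[0,1]:H_k(x,u)\le v\}$. Then

$$
H_k(x,u_x)=v,\qquad \{p_{k+1}\le v\}=\{p_k\le u_x\},\qquad \phi_{k+1}(x,v)=\phi_k(x,u_x).\tag{3}
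$$

**Proposition 1** (Frozen tests). *Suppose that $\phi_0(x,v)=0$ whenever $e_0(x,v)>0$, and that $\phi_0(x,v)=1$ whenever $e_0(x,v)<0$. Then $\phi_k(\cdot,v)=\phi_0(\cdot,v)$ for every $k$.*

**Proof.** If $e_0(x,v)>0$, then $u_x<v$, so $\phi_1(x,v)\le\phi_0(x,v)=0$. The case $e_0(x,v)<0$ is symmetric. If $e_0(x,v)=0$, then $H_0(x,\cdot)$ is constant between $v$ and $u_x$. So is $\phi_0(x,\cdot)$, because $B(x,x)>0$. Induction completes the proof. $\square$

A round of calibration corrects the test at all sample points at once, so one might expect the corrections to overshoot. They can always be arranged in an order in which none does.

**Proposition 2** (Calibration without overshoot). *For any bootstrap, there is an absolutely continuous path $\psi$ from $\phi_k(\cdot,v)$ to $\phi_{k+1}(\cdot,v)$ along which every coordinate is monotone. Its parameter $t$ runs first from $v$ down to $0$ and then from $v$ up to $1$. Let a dot denote differentiation in the direction of travel. For almost every $t$:*

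*(i) $|\dot\psi_x|=\rho_k(x,t)$ if $t$ lies between $v$ and $u_x$, and $\dot\psi_x=0$ otherwise;*

*(ii) if $\dot\psi_x\ne0$, then $(B\psi)_x-v$ has the opposite sign, and $|(B\psi)_x-v|\ge|H_k(x,t)-v|>0$.*

**Proof.** *Step 1 (removing rejections).* As $t$ decreases from $v$ to $0$, let
$$\psi_x=\phi_k\bigl(x,\min\{v,\max(t,u_x)\}\bigr).$$
Every argument is at least $t$, so $(B\psi)_x\ge H_k(x,t)$. Coordinate $x$ moves, downward, only while $u_x<t<v$, and there $H_k(x,t)>v$.

*Step 2 (adding rejections).* As $t$ increases from $v$ to $1$, let $\psi_x=\phi_k(x,\min\{t,u_x\})$. This starts where Step 1 ended and ends at $\phi_{k+1}(x,v)$. Every argument is at most $t$, so $(B\psi)_x\le H_k(x,t)$. Coordinate $x$ moves, upward, only while $v<t<u_x$. If its derivative is positive there, then
$$v-H_k(x,t)\ge B(x,x)\{\phi_k(x,u_x)-\phi_k(x,t)\}>0.\qquad\square$$

Recall that $B$ is *reversible* if $\pi(x)B(x,y)$ is symmetric for some positive probability vector $\pi$.

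**Proposition 3** (A decreasing quantity at each level). *Let $B$ be reversible, and put $Q_k(v)=\sum_x\pi(x)\delta_k(x,v)e_k(x,v)$. Then $Q_{k+1}(v)\le Q_k(v)$ for every $v$. Moreover, with $X\sim\pi$,*
$$
\int_0^1\{Q_k(v)-Q_{k+1}(v)\}\,dv\ \ge\ \mathbb E(p_{k+1}-p_k)^2.\tag{4}
$$

**Proof.** Along the path of Proposition 2, the quadratic form $\sum_x\pi(x)(\psi_x-v)((B\psi)_x-v)$ has derivative $2\sum_x\pi(x)\dot\psi_x((B\psi)_x-v)$, by symmetry. By (3), apart from endpoints, $t$ lies between $v$ and $u_x$ exactly when $v$ lies between $t$ and $H_k(x,t)$. Therefore
$$
Q_k(v)-Q_{k+1}(v)\ge2\,\mathbb E\bigl[\,|p_{k+1}-v|\;\mathbf 1\{v\text{ lies between }p_k\text{ and }p_{k+1}\}\bigr].
$$
Integrating over $v$ gives (4). $\square$

## 3. Bootstraps of Bayesian Type

### 3.1. Definition of the Class

We say that $B$ is *of Bayesian type* if it is reversible and $\pi(x)B(x,y)$ is positive semidefinite. Equivalently, there are nonzero vectors $a_x$ spanning a Euclidean space $\mathcal E$ such that

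$$
B(x,y)=\pi(y)\langle a_x,a_y\rangle.\tag{5}
$$

The name comes from the main example, whose positivity is familiar from data augmentation [9]. Given a null model $\{P_\theta\}$ and a prior $\Pi$, draw $\theta$ from the posterior and resample from $P_\theta$. After deleting points of prior predictive probability zero, (5) holds with
$$\pi(x)=\int P_\theta(x)\,\Pi(d\theta),\qquad a_x(\theta)=P_\theta(x)/\pi(x)\in L^2(\Pi).$$

Under (5), put $z_k(u)=\sum_x\pi(x)\delta_k(x,u)a_x$. Then

$$
e_k(x,u)=\langle a_x,z_k(u)\rangle,\qquad Q_k(u)=|z_k(u)|^2.\tag{6}
$$

Since the $a_x$ span $\mathcal E$, the quantities $|z_k(u)|$ and $\varepsilon_k(u)$ are comparable, with constants depending only on $B$. In the main example, $Q_k(u)$ is the prior mean of the squared size error at level $u$.

### 3.2. Two Geometric Estimates

Proposition 3 does not show that the error tends to zero, or that the tests settle down. Both facts will come from one polytope. It is a version of the convex set that Dupuis and Ishii [10] introduced for reflected processes, and we include a construction.

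**Proposition 4** (An adapted polytope). *Let finitely many nonzero vectors $a_x$ span $\mathcal E$. There is a polytope $Z\ni0$ with the following properties for every $x$.*

*(i) If $w\in Z$, $w'\in w+\mathbb Ra_x$ and $|\langle w',a_x\rangle|\le1$, then $w'\in Z$.*

*(ii) If $w$ maximizes $\langle\cdot,\zeta\rangle$ over $Z$ and $\langle\zeta,a_x\rangle\neq0$, then $\langle w,a_x\rangle$ has the sign of $\langle\zeta,a_x\rangle$ and modulus at least $1$.*

**Proof.** Let $W$ range over the finitely many subspaces spanned by subsets of the $a_x$, including $\{0\}$. Write $P_W$ for orthogonal projection, and let $r=\dim\mathcal E$.

*Step 1 (thresholds).* Set $b_0=0$. Suppose that $\dim W=j$, $a_x\notin W$ and $W'=W+\mathbb Ra_x$. The conditions $|P_Ww|^2\le b_j+1$ and $|\langle w,a_x\rangle|\le1$ bound $|P_{W'}w|$. We can therefore choose $b_{j+1}$ so that, for all such $W$, $x$ and $w$,
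$$b_{j+1}>b_j+1+|P_{W'}w|^2.$$

*Step 2 (the polytope).* Let $\mathcal B$ be the ball $|w|^2\le b_r+1+\max_x|a_x|^{-2}$. Let $f_W$ be the maximum of finitely many tangent affine functions of the convex function $|w|^2-|P_Ww|^2$, chosen so that the error is at most $1$ on $\mathcal B$. It is invariant under translations in $W$. Define
$$G=\max_W\,(f_W+b_{\dim W}),\qquad Z=\{G\le b_r\}.$$
Then $Z$ is a polyhedron containing $0$. On $\mathcal B$ we have $G(w)\ge|w|^2-1$. By convexity, $Z$ lies in the smaller ball $|w|^2\le b_r+1$.

*Step 3 (the two properties).* With $w,w'$ as in (i), we have $|w'|^2\le|w|^2+|a_x|^{-2}$, so $w'\in\mathcal B$. Let $W$, of dimension $j$, attain the maximum defining $G(w')$. Comparison with the subspace $\{0\}$ gives $|P_Ww'|^2\le b_j+1$. If $a_x\notin W$, then Step 1 gives
$$f_{W'}(w')+b_{j+1}>|w'|^2+b_j\ge G(w'),$$
which is impossible. Hence $a_x\in W$, and $G(w')=f_W(w)+b_j\le b_r$. This proves (i).

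For (ii), suppose that $\langle\zeta,a_x\rangle>0$ and $\langle w,a_x\rangle<1$. Move $w$ in the direction $a_x$ until its inner product with $a_x$ is $1$. By (i) the new point lies in $Z$, and it has a larger objective value. The other sign is symmetric. $\square$

In view of (2) and (6), the next estimate says that a P value which one more round barely changes is already nearly exact.

**Proposition 5** (Small steps imply small error). *Fix vectors $a_x$ as above and weights $\pi(x)>0$. There is a constant $C_0$ with the following property. Let $\phi(x,\cdot)$ be distribution functions on $[0,1]$ with densities $\rho(x,\cdot)$, and let $z(u)=\sum_x\pi(x)(\phi(x,u)-u)a_x$. Then, for every $\eta>0$,*
$$
\max_u|z(u)|\le C_0\{\eta+m(\eta)\},\qquad m(\eta)=\sum_x\pi(x)\int_0^1\mathbf 1\{|\langle a_x,z(u)\rangle|\ge\eta\}\,\rho(x,u)\,du .
$$

**Proof.** *Step 1 (project).* Let $w(u)$ be the point of $\eta Z$ nearest to $z(u)$, and put $\zeta=z-w$. Then $\zeta$ is absolutely continuous, $\zeta(0)=\zeta(1)=0$, and $w(u)$ maximizes $\langle\cdot,\zeta(u)\rangle$ over $\eta Z$.

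Let $F=F(u)$ be the face of $Z$ such that $w(u)$ lies in the relative interior of $\eta F$. Let $N_F$ be the projection onto the orthogonal complement of the directions of $F$. On the set of $u$ with a given face, $\zeta-N_Fz$ is constant. Hence $\zeta'=N_Fz'$ almost everywhere.

*Step 2 (small errors disappear).* Suppose that $|\langle a_x,z(u)\rangle|<\eta$. Proposition 4(ii) forces $\langle a_x,\zeta(u)\rangle=0$, so $|\langle a_x,w(u)\rangle|<\eta$. By Proposition 4(i), $w(u)\pm sa_x\in\eta Z$ for small $s$. Thus $a_x$ is parallel to $F$, and $N_Fa_x=0$.

Put $a=\sum_x\pi(x)a_x$. Since $z'=\sum_x\pi(x)\rho(x,\cdot)a_x-a$, we obtain
$$\zeta'=-N_Fa+R,\qquad\int_0^1|R|\,du\le m(\eta)\max_x|a_x|.$$

*Step 3 (the curve is closed).* There are finitely many faces, so some $K$ satisfies $|N_Fa|\le K|N_Fa|^2=K\langle a,N_Fa\rangle$ for all of them. It follows that
$$|\zeta'|\le K\langle a,R-\zeta'\rangle+|R|.$$
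As $\int_0^1\zeta'\,du=0$, integration gives $\max|\zeta|\le(1+K|a|)\int_0^1|R|\,du$. Finally, $|w(u)|\le\eta\max_{w\in Z}|w|$. $\square$

### 3.3. The Infinite-Depth Limit

**Theorem 1** (Existence, rate and stability). *Let $B$ be a bootstrap of Bayesian type on a finite set. There is a constant $C$, depending only on $B$, such that the following hold for every statistic.*

*(i) For every $x$, $p_k(x,\xi)$ converges almost surely. The limit $p_\infty$ is an exact P value.*

*(ii) For every $k\ge1$, $\sup_v\varepsilon_k(v)\le C/k$.*

*(iii) For all $x$, $v$ and $k\ge0$, the expected number of changes in the sequence of decisions $(\mathbf 1\{p_j\le v\})_{j\ge k}$ is at most $C\varepsilon_k(v)$. In particular, under any distribution of $X$,*
$$|\mathbb P(p_\infty\le v)-\mathbb P(p_k\le v)|\le C\varepsilon_k(v).$$

**Proof.** *Step 1 (finite total movement).* Let $V(z)=\max_{w\in Z}\langle w,z\rangle$, so that $0\le V(z)\le C_1|z|$. Along the path of Proposition 2, put $z=\sum_x\pi(x)(\psi_x-v)a_x$. Then $\langle a_x,z\rangle=(B\psi)_x-v$. At almost every time, the derivative of $V(z)$ is $\langle w,\dot z\rangle$ for any maximizer $w$. By Propositions 2(ii) and 4(ii),

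$$
\sum_x\pi(x)\dot\psi_x\langle w,a_x\rangle\le-\sum_x\pi(x)|\dot\psi_x|.\tag{7}
$$

Integrating along the path and summing over depths gives

$$
\sum_{j\ge k}\sum_x\pi(x)|\phi_{j+1}(x,v)-\phi_j(x,v)|\le V(z_k(v))\le C_2\,\varepsilon_k(v).\tag{8}
$$

*Step 2 (the limit exists).* For fixed $x$, the events $\{p_j\le v\}$ and $\{p_{j+1}\le v\}$ are nested, by (3). So $|\phi_{j+1}(x,v)-\phi_j(x,v)|$ is the probability that the decision changes. This proves the first claim of (iii).

Integrating (8) over $v$ shows that $\sum_j\mathbb E|p_{j+1}-p_j|<\infty$, so $p_k$ converges almost surely. The functions $\phi_k(x,\cdot)$, $k\ge1$, have a common Lipschitz constant. They therefore converge uniformly to the distribution function of $p_\infty(x,\xi)$, and the rest of (iii) follows.

*Step 3 (the rate).* Put $M_k=\max_u|z_k(u)|$ and $J_k=\int_0^1|z_k(u)|^2du\le M_k^2$. Both sequences are nonincreasing, by Proposition 3. If $M_k>0$, apply Proposition 5 with $\eta=M_k/(2C_0)$. By (2) and (6), with $X\sim\pi$,
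$$\mathbb P(|p_{k+1}-p_k|\ge\eta)=m(\eta)\ge\eta .$$
Now (4) gives, with $c=(2C_0)^{-3}$,
$$J_k-J_{k+1}\ge cM_k^3\ge cJ_k^{3/2}.$$
While $J_{k+1}>0$, convexity yields $J_{k+1}^{-1/2}\ge J_k^{-1/2}+c/2$. Hence $J_k\le4/(ck)^2$. Summing from $k$ to $2k-1$ gives $ckM_{2k}^3\le J_k$, so $M_{2k}\le C_3/k$. This proves (ii), and with it the exactness of $p_\infty$. $\square$

Any test that is exact at level $v$ differs from $\phi_k(\cdot,v)$ by at least $\varepsilon_k(v)$ at some sample point. So, up to the factor $C$, the iteration makes the smallest change that could achieve exactness.

**Remark 1** (The order $1/k$ is sharp). Let $P_\theta(\pm1)=(1\pm\theta)/4$ and $P_\theta(0)=1/2$. Use posterior resampling with $\theta$ uniform on $[-1,1]$, so that $a_0=1$ and $a_{\pm1}=1\pm\theta$. Fix $k$. Given $x=0$, let $p_0$ be uniform on $[1/4,3/4]$. Given $x=\pm1$, let it have density $2(1\pm1/k)$ on $[0,1/4]$ and $2(1\mp1/k)$ on $[3/4,1]$.

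Then $M_0=1/(4\sqrt3\,k)$, and Proposition 3 gives $|e_j|\le1/(6k)$ at all depths. By (2), $|p_k-p_0|\le1/6$, so $\phi_k(\pm1,1/2)=\phi_0(\pm1,1/2)$. Hence $e_k(1,1/2)-e_k(-1,1/2)=1/(6k)$. In this fixed model, the worst error over statistics at depth $k$ is at least $1/(12k)$.

### 3.4. Informative Priors and General Functionals

Let $X$ be an i.i.d. sample of fixed size from a distribution $F$ on a known finite set of atoms, and let $T$ be any functional. For each value $\tau$ of $T$, choose a prior $\Pi_\tau$ that is concentrated on $\{F:T(F)=\tau\}$ and whose support contains that set. A Dirichlet prior with arbitrary positive parameters, conditioned on its mean, is an example.

Starting from any statistic, let $p_k^\tau$ be the iterates under posterior resampling from $\Pi_\tau$. Set $p_k^\tau=0$ on samples that are impossible under $\Pi_\tau$.

**Corollary 1** (Coverage at fixed sample size). *For every $F$ on these atoms and every $v\in(0,1)$, the set $\{\tau:p_k^\tau>v\}$ covers $T(F)$ with probability within $C/k$ of $1-v$. The constant depends only on the sample size and on $\Pi_{T(F)}$. The set $\{\tau:p_\infty^\tau>v\}$ has coverage exactly $1-v$.*

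**Proof.** Take $\tau=T(F)$. If $B\delta=0$, then (5) gives $\sum_x\pi(x)\delta(x)a_x=0$. This says that $\mathbb E_{F'}\delta(X)=0$ for $\Pi_\tau$-almost every $F'$, and by continuity for every $F'$ in the support. So the law of $X$ under any such $F'$ is a linear combination of the rows of $B$. The coefficients can be taken bounded, since these laws form a bounded subset of a finite-dimensional space. Now apply Theorem 1. $\square$

## 4. Why Bayesian Type Is Necessary

Throughout this section, $\omega=(-1+\sqrt{-3})/2$ is a cube root of unity. Both converses use the same mechanism. A failure of reversibility produces a nonzero complex phase. Phases add across independent strata, and once the total is near $\pi$, the bootstrap's corrections point the wrong way.

### 4.1. The Characterization

A *design* consists of a number $d$ of strata and a nonempty event $E\subseteq\mathcal X^d$ on which inference is conditioned. Its bootstrap resamples the strata independently and discards resamples outside $E$:
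$$
B_E(x,y)=\frac{B^{\otimes d}(x,y)}{B^{\otimes d}(x,E)},\qquad x,y\in E .
$$

**Theorem 2** (Which bootstraps can be iterated). *Let $B$ be a bootstrap on a finite set with all entries positive. Then $B_E$ is iterable for every design if and only if $B$ is of Bayesian type.*

**Proof.** *Step 1 (sufficiency).* Tensor powers and principal submatrices of a positive semidefinite matrix are positive semidefinite. So $B_E$ is of Bayesian type, with weights proportional to $\pi^{\otimes d}(x)B^{\otimes d}(x,E)$, and Theorem 1 applies.

*Step 2 (a reversible iterable bootstrap is of Bayesian type).* Otherwise choose $\delta$ with $\max|\delta|\le1/2$ and $\sum_x\pi(x)\delta(x)(B\delta)(x)<0$. Start from $\phi_0(\cdot,1/2)=1/2+\delta$. Proposition 3 gives
$$\varepsilon_k(1/2)\ge|Q_k(1/2)|\ge|Q_0(1/2)|>0$$
for all $k$, a contradiction.

Now assume that every $B_E$ is iterable. It remains to show that $B$ is reversible. A positive two-point bootstrap is always reversible, so the argument just given implies

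$$
B(x,y)B(y,x)\le B(x,x)B(y,y).\tag{9}
$$

*Step 3 (irreversibility gives a phase).* Suppose that $B$ is not reversible. Then Kolmogorov's cycle condition fails on three points, which we call $1,2,3$. Indeed, if it held on all triples, then $\pi(x)\propto B(o,x)/B(x,o)$ would satisfy detailed balance for any fixed $o$. After relabelling,
$$
s=\frac{B_{12}B_{23}B_{31}}{B_{11}B_{22}B_{33}}\ >\ t=\frac{B_{13}B_{32}B_{21}}{B_{11}B_{22}B_{33}}.
$$
By (9), $st\le1$, so $t<1$.

Let $E_m\subset\mathcal X^{3m}$ consist of the three words $123$, $231$ and $312$, each repeated $m$ times. Label them $0,1,2$. Then $B_{E_m}$ is a random walk modulo 3 with step probabilities proportional to $1,s^m,t^m$. The function $j\mapsto\omega^j$ is an eigenvector, and its eigenvalue $\lambda$ is a positive multiple of
$$1+s^m\omega+t^m\omega^2=(1-t^m)+(s^m-t^m)\,\omega .$$
Hence $0<\arg\lambda<2\pi/3$. As $m\to\infty$, this argument tends to $0$, $\pi/3$ or $2\pi/3$. Fix $m$ for which it is not $2\pi/5$.

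*Step 4 (the phases add).* The powers of $\lambda/|\lambda|$ are dense in the circle, or form a regular $N$-gon with $N\notin\{1,3,5\}$. In either case some $\lambda^d$ has argument strictly within $\pi/6$ of $\pi$.

Take $E=E_m^d$ and $\chi(x)=\omega^{x_1+\dots+x_d}$, so that $B_E\chi=\lambda^d\chi$. At level $1/3$, start from the test
$$\mathbf 1\{\chi=1\}=\tfrac13+\tfrac23\operatorname{Re}\chi .$$
Its size error is $\tfrac23\operatorname{Re}(\lambda^d\chi)$, which is negative where $\chi=1$ and positive elsewhere. By Proposition 1 the test is frozen, so $B_E$ is not iterable. $\square$

### 4.2. The Urn Family and Efron's Bootstrap

The last proof conditions on a very small event. For the urn family of [6], no conditioning is needed.

Consider $d$ independent strata of $n$ real observations each. The null hypothesis is that the observations in stratum $j$ are i.i.d. from an unspecified $F_j$. This is the usual hypothesis of no treatment effect in a stratified comparison. The *urn bootstrap* resamples each stratum by $n$ draws from the Blackwell–MacQueen urn [11] with concentration $\alpha$, whose base measure is the empirical distribution of that stratum. At $\alpha=\infty$ it is Efron's bootstrap. At $\alpha=n$ it samples from a draw of Rubin's posterior.

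Let $x$ be the table that counts each value in each stratum. Resamples use only observed values, so only finitely many tables can arise from a given data set. Given the table, the arrangement within strata is uniform, both under the null and in every resample. We let $\xi$ carry this arrangement and the tie-breaking variable. Section 2 then applies, and $\phi_0(x,p_0)$ is the randomized permutation P value.

**Theorem 3** (Only one concentration works). *Let $\alpha\in(0,\infty]$.*

*(i) If $\alpha=n$, then for every $d$, every statistic and every table, $p_k$ converges almost surely to the randomized permutation P value. Hence $\mathbb P(p_k\le v)\to v$ under every null distribution.*

*(ii) If $\alpha\ne n$ and $n\ge8$, then there are a number of strata $d$, a statistic, a finitely supported null distribution and a constant $c>0$ such that*
$$\mathbb P(p_k\le v)=(1+c)\,v\qquad\text{for all }k\ge0\text{ and all }v\in(0,1/2].$$

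Group the tables into *classes* according to the set of values present in each stratum. From a given class, a resample stays in that class or moves to a *lower* class, in which some value has been lost.

**Proof of (i).** In one stratum, for count vectors $s,t$ in the same class,
$$
B(s,t)=\frac{n!\,\Gamma(n)}{\Gamma(2n)}\prod_i\frac1{t_i}\,\frac{\Gamma(s_i+t_i)}{\Gamma(s_i)\Gamma(t_i)} .
$$
This has the form (5), with positive weights and with the linearly independent vectors $a_s=\prod_i r_i^{s_i}/\Gamma(s_i)$ in $L^2(\prod_i e^{-r_i}dr_i/r_i)$. Tensor products give the same representation on each class of tables.

We prove by induction over classes that $\phi_k(x,v)\to v$ and $\sum_k|\phi_{k+1}(x,v)-\phi_k(x,v)|<\infty$ for every $v$. Fix a class $\mathcal A$, and assume both claims for the lower classes.

Along the path of Proposition 2, define $z$ in the span of the $a_x$ by $\langle a_x,z\rangle=(B\psi)_x-v$ for $x\in\mathcal A$. Then $z$ equals $\sum_{x\in\mathcal A}\pi(x)(\psi_x-v)a_x$ plus a fixed linear function of the differences $\psi_y-v$ on lower classes. By the induction hypothesis, this second term has finite total variation over all depths. Inequality (7) still holds for the first term. Integrating the derivative of $V(z)$ proves summability on $\mathcal A$. Thus $\phi_k\to\phi_\infty$ and $e_k\to e_\infty$, uniformly by the common Lipschitz bound.

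By (2) and (3), for $x\in\mathcal A$,
$$\int|e_k(x,u)|\,\phi_k(x,du)=\int_0^1|\phi_{k+1}(x,v)-\phi_k(x,v)|\,dv\to0.$$
Hence $\int|e_\infty(x,u)|\,\phi_\infty(x,du)=0$. Since $\delta_\infty$ vanishes on lower classes, $e_\infty(x,u)=\langle a_x,z_\infty(u)\rangle$, where $z_\infty=\sum_{y\in\mathcal A}\pi(y)\delta_\infty(y,\cdot)a_y$. Proposition 5 now applies with $m(\eta)=0$ for every $\eta>0$, and gives $z_\infty=0$. Linear independence gives $\delta_\infty=0$ on $\mathcal A$, which completes the induction.

Given $x$, the variable $p_k$ is a nondecreasing function of $p_0$ and has a continuous law. So $\phi_k(x,p_k)=\phi_0(x,p_0)$ almost surely, and $|p_k-\phi_0(x,p_0)|\le\sup_u|\delta_k(x,u)|\to0$. $\square$

**Proof of (ii).** We construct a function $g$ on tables and a nonempty set of tables $\mathcal G$ such that

$$
|g|\le1,\qquad g=-1\ \text{on }\mathcal G,\qquad Bg=c_0\mathbf 1_{\mathcal G}\ \text{ with }c_0>0.\tag{10}
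$$

Put $h=n/(n+\alpha)\in[0,1)$. The assumption $\alpha\neq n$ means $h\ne1/2$. In Steps 1–3, $B$ acts on one stratum.

*Step 1 (a polynomial form of the urn).* Restrict the stratum to the values $1,\dots,n-r$. Call a count vector *full* if all these values are present. Put $y_i=(1-h)s_i+h$, and write $y^{(j)}=y(y+h)\cdots(y+(j-1)h)$, with $y^{(0)}=1$. For full $s$ and $t$, the urn probabilities are
$$
B(s,t)=K\prod_i\frac{s_i\,y_i^{(t_i-1)}}{t_i!},
$$
where $K>0$ depends only on $n$, $r$ and $h$. This includes the multinomial case $h=0$.

Let $\Lambda$ be the linear map that sends the monomial $\prod_i Y_i^{j_i}$ to the function $\prod_i y_i^{(j_i)}$ of $s$. Identify a function $f$ supported on full vectors with the homogeneous polynomial
$$P_f=\sum_tf(t)\prod_i\frac{Y_i^{t_i-1}}{t_i!}$$
of degree $r$. Then $Bf=K(\prod_is_i)\,\Lambda P_f$ on full vectors, and $Bf=0$ on all others.

Let $\Sigma=\sum_iY_i$. Since $\sum_iy_i=n-hr$, every homogeneous polynomial $P$ of degree $j$ satisfies

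$$
\Lambda(\Sigma P)=\{n-h(r-j)\}\,\Lambda P.\tag{11}
$$

Direct substitution also gives

$$
\Lambda(Y_i-1)=(1-h)(s_i-1),\qquad\Lambda(Y_i^2-3Y_i+2-h)=(1-h)^2(s_i-1)(s_i-2).\tag{12}
$$

*Step 2 (strata that create a phase).* Take $r=3$, and mark the three vectors
$$s^0=(3,2,1,1,\dots,1),\qquad s^1=(1,3,2,1,\dots,1),\qquad s^2=(2,1,3,1,\dots,1).$$
By (12), $\Lambda\{(Y_1^2-3Y_1+2-h)(Y_2-1)\}$ is positive at $s^0$ and zero at every other full vector. Make this polynomial homogeneous by (11), and multiply by $(n-h)m$, where $m=n-2h$. The result is
$$
(n-h)m\,Y_1^2Y_2-m\Sigma\,(Y_1^2+3Y_1Y_2)+\Sigma^2\{3Y_1+(2-h)Y_2\}-\frac{2-h}{n-3h}\,\Sigma^3 .
$$
Let $f_0$ be the corresponding function, and obtain $f_1,f_2$ by relabelling $1\to2\to3\to1$. Then $Bf_j=b\,\mathbf 1_{s^j}$, with a common $b>0$. Put
$$f=f_0+\omega f_1+\omega^2f_2,\qquad f^\circ=f_0+f_1+f_2 .$$
Cyclic relabelling of $t$ multiplies $f(t)$ by $\omega$ and leaves $f^\circ(t)$ unchanged.

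Table 1 lists the values of $f$ up to this relabelling. They are read off from
$$
\begin{aligned}P_f={}&(n-h)m\,(Y_1^2Y_2+\omega Y_2^2Y_3+\omega^2Y_3^2Y_1)+\mu\Sigma^2(Y_1+\omega Y_2+\omega^2Y_3)\\&-m\Sigma\,\{Y_1^2+\omega Y_2^2+\omega^2Y_3^2+3(Y_1Y_2+\omega Y_2Y_3+\omega^2Y_3Y_1)\},\end{aligned}
$$
where $\mu=3+(2-h)\omega^2$. Note that $|\mu|^2=7-h+h^2\le7$.

**Table 1.** Values of $f$. The indices $i\ne l$ exceed 3.

| Monomial corresponding to $t$ | $f(t)/12$ |
|---|---|
| $Y_1^2Y_2$ (marked) | $(n-4-h)m+\mu(2+\omega)$ |
| $Y_1^2Y_3$ | $-m(1+3\omega^2)+\mu(2+\omega^2)$ |
| $Y_1^3$ | $-2m+2\mu$ |
| $Y_1^2Y_i$ | $-m+2\mu$ |
| $Y_1Y_2Y_i$ | $-2m+\frac43\mu(1+\omega)$ |
| $Y_1Y_i^2$ | $\mu$ |
| $Y_1Y_iY_l$ | $\frac43\mu$ |
| $Y_1Y_2Y_3$, or free of $Y_1,Y_2,Y_3$ | $0$ |

The marked entry simplifies to

$$
A=(n-4-h)m+\tfrac92+\bigl(h-\tfrac12\bigr)\sqrt{-3}.\tag{13}
$$

It is real only when $\alpha=n$. Since $n\ge8$, we have $m>6$ and $\operatorname{Re}A>3m+9/2$. So $\vartheta=\arg A$ satisfies $0<|\vartheta|<0.04$. Every other entry has modulus at most
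$$\sqrt7\,(m+2)<0.95\,(3m+9/2).$$
Divide $f$, $f^\circ$ and $b$ by $12|A|$. Then $f(s^j)=\omega^jA/|A|$, and $|f|\le0.95$ at all unmarked vectors.

*Step 3 (strata that damp the real part).* Take $r=1$. For $j=0,1,2$, mark the full vector $\tilde s^j$ in which the value $j+1$ occurs twice. On full vectors let $\tilde f_j=\mathbf 1_{\tilde s^j}-1/(n-h)$. By (11) and (12), $B\tilde f_j=\tilde b\,\mathbf 1_{\tilde s^j}$ with $\tilde b>0$. Form $\tilde f$ and $\tilde f^\circ$ as in Step 2. Then
$$\tilde f=\sum_j\omega^j\mathbf 1_{\tilde s^j},\qquad\max|\tilde f^\circ|=1-\frac3{n-h}<1 .$$

*Step 4 (combine the strata).* Choose $d_1$ so that $d_1|\vartheta|$ is within $0.02$ of $\pi$. Take $d_1$ strata from Step 2 and $d_2$ from Step 3, and put
$$\Phi=f^{\otimes d_1}\otimes\tilde f^{\otimes d_2},\qquad\Phi^\circ=(f^\circ)^{\otimes d_1}\otimes(\tilde f^\circ)^{\otimes d_2},\qquad D=\operatorname{Re}\Phi+\tfrac12\Phi^\circ .$$
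Choose $d_2$ so large that $|\Phi^\circ|\le0.01$ everywhere.

Let $O$ be the set of tables in which every stratum is marked. On $O$, let $\chi$ be $\omega$ raised to the sum of the marks $j$, and let $\mathcal G=\{x\in O:\chi(x)=1\}$. Then
$$BD=b^{d_1}\tilde b^{d_2}\bigl(\operatorname{Re}\chi+\tfrac12\bigr)\mathbf 1_O=\tfrac32\,b^{d_1}\tilde b^{d_2}\,\mathbf 1_{\mathcal G}.$$
There are three kinds of tables.

- On $\mathcal G$, $\operatorname{Re}\Phi=\cos(d_1\vartheta)$ and $\Phi^\circ$ is constant. So $D$ equals a constant $-\gamma$, with $\gamma\ge0.99$.
- On $O\setminus\mathcal G$, $|\operatorname{Re}\Phi|=|\cos(d_1\vartheta\pm2\pi/3)|\le0.52$.
- Outside $O$, $|\Phi|\le0.95$.

Hence $g=D/\gamma$ satisfies (10).

*Step 5 (the statistic).* Choose $p_0$ with
$$\phi_0(x,u)=u+g(x)\min(u,1-u).$$
For example, apply the quantile function of $\phi_0(x,\cdot)$ to any randomized permutation P value. Tables involving other values cannot be reached, so $p_0$ is arbitrary there.

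For $v\le1/2$, we have $e_0(\cdot,v)=c_0v\mathbf 1_{\mathcal G}$, and $\phi_0(\cdot,v)=0$ on $\mathcal G$. By Proposition 1, $\phi_k(x,v)=v\{1+g(x)\}$ at every depth.

For $x\in\mathcal G$, the law $B(x,\cdot)$ is a mixture of null distributions on the chosen values, and it gives $g$ the mean $c_0$. So one of those null distributions has $c=\mathbb E\,g(X)\ge c_0$. Under it, $\mathbb P(p_k\le v)=(1+c)v$. $\square$

## 5. Discussion and Related Work

### 5.1. Related Work

Iteration (1) is Beran's prepivoting [3,4], and [5] gives the general asymptotic theory. Davidson [7] posed the fixed-sample convergence question and introduced a finite model in which to compute it. Lloyd [12] studies finite-sample properties of parametric bootstrap P values in discrete models. The nested urn family is taken from [6].

Infinite depth has been analyzed for bias correction by Chan and Lee [13], Jiao and Han [14] and Schäfer [8]. That iteration is linear. With Efron's resampling it converges to an unbiased estimator for moment polynomials of order at most the sample size. Theorem 3 shows that the analogous statement for calibration is false in stratified samples.

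Under posterior resampling, $p_1$ is a posterior predictive P value in the sense of Meng [15]. A second round of calibration is discussed by Robins et al. [16], Hjort et al. [17] and Paganin and de Valpine [18]. Barber and Ramdas [19] use the forward–backward form of this kernel to bound error rates for data drawn from the prior predictive law. Bhaduri et al. [20] obtain approximate frequentist validity by a different procedure, which conditions on posterior draws. To our knowledge, this literature contains neither the convergence in Theorem 1 nor the converses in Theorems 2 and 3.

Several tools are borrowed. Proposition 4 follows an idea of Dupuis and Ishii [10], and the use of its support function follows the duality of Dupuis and Ramanan [21]. Related results are the boundedness of products of projections [22,23] and the absolute convergence theorem of Güntürk and Thao [24]. Propositions 1–3 can be read as statements about equilibria and improvement paths in a potential game [25]. The last step of Theorem 1 is a standard Łojasiewicz-type argument, once Proposition 5 is available.

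### 5.2. Interpretation

At any fixed depth, the urn bootstrap approaches Efron's as the concentration grows; [6] quantifies this at depth two. Infinite depth singles out a different member of the family. At $\alpha=n$, an observed point and a resampled point carry the same weight in the urn, and resampling is reversible within each class. At every other concentration the imaginary part of (13) is nonzero, and enough strata turn it into an error that no amount of calibration removes.

The results also give one provable way to combine prior information with calibration. Restrict the prior to the hypothesized value, and use the same posterior resampling rule in every round. Under the assumptions of Corollary 1, a misplaced prior may affect the speed of convergence and which exact procedure is reached, but it cannot affect the limiting coverage.

### 5.3. Limitations and Future Work

The counterexample in Theorem 3 uses many strata, a discrete population and a specially constructed randomized statistic. On the tables in $\mathcal G$ its conditional size is zero, but the excess $c_0$ in unconditional size that the proof guarantees is extremely small. It refutes a general convergence theorem for Efron's bootstrap and is not evidence of poor performance with ordinary statistics. We do not know whether Efron's iteration can fail with a single stratum, or whether conditioning can be removed from Theorem 2.

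The constants in Theorem 1 are not explicit and may grow very quickly with the sample size. The power bound therefore does not establish asymptotic efficiency of the limit. All results concern the ideal iteration, without Monte Carlo error, and the confidence sets of Corollary 1 need not be intervals. That corollary does not certify the algorithm of [6], which does not condition on the hypothesized value and uses different rules in its two rounds.

Finally, Propositions 4 and 5 rely on finiteness. Whether the P values themselves converge when resampling can reach infinitely many data sets is left open.

## References

1. Efron, B. Bootstrap methods: Another look at the jackknife. *Ann. Stat.* **1979**, *7*, 1–26.
2. Rubin, D.B. The Bayesian bootstrap. *Ann. Stat.* **1981**, *9*, 130–134.
3. Beran, R. Prepivoting to reduce level error of confidence sets. *Biometrika* **1987**, *74*, 457–468.
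4. Beran, R. Prepivoting test statistics: A bootstrap view of asymptotic refinements. *J. Am. Stat. Assoc.* **1988**, *83*, 687–697.
5. Hall, P.; Martin, M.A. On bootstrap resampling and iteration. *Biometrika* **1988**, *75*, 661–671.
6. Campirán García, G.E. From a hierarchical Dirichlet-type construction to the Informative Bayesian Double Bootstrap. *Mathematics* **2026**, *14*, 3192.
7. Davidson, R. A discrete model for bootstrap iteration. *J. Econom.* **2017**, *201*, 228–236.
8. Schäfer, F. Möbius inversion and the iterated bootstrap. *arXiv* **2024**, arXiv:2408.05826.
9. Liu, J.S.; Wong, W.H.; Kong, A. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **1994**, *81*, 27–40.
10. Dupuis, P.; Ishii, H. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stoch. Stoch. Rep.* **1991**, *35*, 31–62.
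11. Blackwell, D.; MacQueen, J.B. Ferguson distributions via Pólya urn schemes. *Ann. Stat.* **1973**, *1*, 353–355.
12. Lloyd, C.J. Some non-asymptotic properties of parametric bootstrap P-values in discrete models. *Electron. J. Stat.* **2012**, *6*, 2449–2462.
13. Chan, K.Y.F.; Lee, S.M.S. An exact iterated bootstrap algorithm for small-sample bias reduction. *Comput. Stat. Data Anal.* **2001**, *36*, 1–13.
14. Jiao, J.; Han, Y. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory* **2020**, *66*, 4392–4418.
15. Meng, X.-L. Posterior predictive p-values. *Ann. Stat.* **1994**, *22*, 1142–1160.
16. Robins, J.M.; van der Vaart, A.; Ventura, V. Asymptotic distribution of P values in composite null models. *J. Am. Stat. Assoc.* **2000**, *95*, 1143–1156.
17. Hjort, N.L.; Dahl, F.A.; Steinbakk, G.H. Post-processing posterior predictive p values. *J. Am. Stat. Assoc.* **2006**, *101*, 1157–1174.
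18. Paganin, S.; de Valpine, P. Computational methods for fast Bayesian model assessment via calibrated posterior p-values. *arXiv* **2023**, arXiv:2306.04866.
19. Barber, R.F.; Ramdas, A. Monte Carlo testing: Non-asymptotic guarantees without joint exchangeability. *arXiv* **2026**, arXiv:2607.23010.
20. Bhaduri, R.; Bhattacharyya, A.; Barber, R.F.; Janson, L. Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. *arXiv* **2025**, arXiv:2511.05281.
21. Dupuis, P.; Ramanan, K. Convex duality and the Skorokhod problem. I. *Probab. Theory Relat. Fields* **1999**, *115*, 153–195.
22. Aharoni, R.; Duchet, P.; Wajnryb, B. Successive projections on hyperplanes. *J. Math. Anal. Appl.* **1984**, *103*, 134–138.
23. Meshulam, R. On products of projections. *Discret. Math.* **1996**, *154*, 307–310.
24. Güntürk, C.S.; Thao, N.T. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. *arXiv* **2019**, arXiv:1901.07516.
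25. Monderer, D.; Shapley, L.S. Potential games. *Games Econ. Behav.* **1996**, *14*, 124–143.
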